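# Generalized Conditional Gradient with Gaussian Centers: Gradient Sliding below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sliding solves a gauge regularized smooth convex problem to accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ gradients and $O(\epsilon^{-1})$ inexact linear subproblems. We show that the first count can be lowered without raising the order of the second. Suppose the loss is $L$-smooth and a solution lies in a gauge ball of Euclidean radius $D$ and Gaussian width $w$. Our randomized method uses $\tilde O((Lw^2/\epsilon)^{1/3})$ gradients and $O(LD^2/\epsilon)$ inexact polar evaluations, and its gradient count never exceeds the order of the classical one. We prove that this gradient count is optimal up to logarithmic factors. We also prove that no deterministic method with polynomially many polar evaluations can attain it.

## 1 Introduction

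We consider the composite problem

$$\min_{x\in\mathbb R^d}F(x)=l(x)+r(x),\qquad r(x)=h(\kappa(x)).\tag{1}$$

The loss $l$ is convex and its gradient is $L$-Lipschitz in the Euclidean norm. The function $\kappa$ is a gauge, and $h$ is convex and nondecreasing. The lasso, the group lasso and trace norm regularization all have this form.

Accelerated proximal gradient solves (1) with $O(\sqrt{LR^2/\epsilon})$ gradients, where $R$ bounds the initial distance to a solution [Beck and Teboulle, 2009]. Generalized conditional gradient (GCG) replaces the proximal map by a linear operator (LO) and takes $O(1/\epsilon)$ iterations [Yu *et al.*, 2014; Harchaoui *et al.*, 2015]. The sliding method GCG-GS of [Cheung and Lou, 2015], which builds on [Lan and Zhou, 2016], obtains the accelerated gradient count with $O(1/\epsilon)$ inexact LO calls.

This gradient count is optimal over Euclidean balls of high dimension. The ball of a sparsity inducing gauge is much smaller, as measured by its Gaussian width. However, a conditional gradient method sees that ball only through the LO, and forming an accurate output can already take order $1/\epsilon$ calls. The question is whether the shape of the ball can be exploited within the same budget.

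In this paper we show that it can. Our method, GCG with Gaussian Centers (GCG-GC), keeps the GCG inner loop and changes how its proximal center is chosen. In expectation it uses

$$O\left(\min\left\{\sqrt{\frac{LR^2}{\epsilon}},\ \Big(\frac{Lw^2}{\epsilon}\Big)^{1/3}\ln^{7/3}\frac{6LD^2}{\epsilon}\right\}\right)\text{ gradients and }O\left(\frac{LD^2}{\epsilon}\right)\text{ LO calls.}\tag{2}$$

For the $\ell_1$ norm we have $w\le D\sqrt{2\ln(2d)}$. The gradient exponent thus drops from $1/2$ to $1/3$, with only logarithmic dependence on the dimension. These are bounds on oracle calls. We make no claim about running time.

## 2 Background

### 2.1 Gauges and Approximate Linear Operators

Let $\mathcal C$ be a compact convex set containing $0$, and let $\kappa(x)=\inf\{t\ge0:x\in t\mathcal C\}$. Fix $\rho>0$, put $Q=\rho\,\mathcal C$, and assume that $h$ is continuous on $[0,\rho]$. Let $x^*$ minimize $F$ over $Q$ and write $F^*=F(x^*)$. If $\rho$ bounds the gauge of a solution of (1), then $F^*$ is the optimal value of (1). The choice $h=0$ gives the constrained problem.

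The method is given $L,h,\rho$, a point $x_0$, and bounds

$$D\ge\max_{x\in Q}\|x\|,\qquad w\ge\mathbb E\max_{x\in Q}\langle\xi,x\rangle,\qquad R\ge\|x_0-x^*\|,$$

where $\xi\sim\mathcal N(0,I)$. We assume

$$R\le D\le3w,\qquad 0<\epsilon\le LR^2.\tag{3}$$

The first condition loses no generality. Each $x\in Q$ satisfies $\|x\|=\sqrt{2\pi}\,\mathbb E\langle\xi,x\rangle_+\le3w$, and one may always take $x_0=0$ and $R=D$.

A first-order (FO) call returns $l(x)$ and $\nabla l(x)$. An LO call at $g$ returns $a\in Q$ with

$$\langle g,a\rangle\ge\max_{x\in Q}\langle g,x\rangle-\eta.\tag{4}$$

This is the polar operator with additive error $\eta/\rho$. Its answer may depend on all earlier queries, but it has no other access to the random bits of the method. We never evaluate $\kappa$.

Call $(v,c)$ a *certified pair* if $v\in Q$ and $c\ge r(v)$. Convex combinations of certified pairs are certified. Given $g$, let $a$ be the LO answer at $-g$, and let $\theta\in[0,1]$ minimize $\theta\langle g,a\rangle+h(\rho\theta)$. Then $\mathrm{Atom}(g)=(\theta a,h(\rho\theta))$ is a certified pair $(v,c)$, and

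$$\langle g,v\rangle+c\le\langle g,x\rangle+r(x)+\eta\qquad\forall x\in Q.\tag{5}$$

To see this, compare $\theta$ with $\theta'=\kappa(x)/\rho$ and use $\langle g,x\rangle\ge\theta'(\langle g,a\rangle-\eta)$.

### 2.2 Generalized Conditional Gradient

Our inner loop is the usual GCG method with a duality gap test [Jaggi, 2013; Yu *et al.*, 2014]. We include a proof of the form we need.

**Lemma 1.** *Let $G,u\in\mathbb R^d$ and $\beta,\Delta>0$, with $\Delta\ge2\eta$. A procedure $\mathrm{GCG}(G,u,\beta,\Delta)$ uses $O(1+\beta D^2/\Delta)$ LO calls and returns a certified pair with*

$$\langle G+\beta(v-u),v-x\rangle+c-r(x)\le\Delta\qquad\forall x\in Q.\tag{6}$$

*Proof.* Let $\psi(v,c)=\langle G,v\rangle+\frac\beta2\|v-u\|^2+c$. Let $E$ be the excess of $\psi$ over its minimum on certified pairs, and put $C=4\beta D^2+\Delta$. Start from $\mathrm{Atom}(G-\beta u)$. By (5), initially $E\le\eta+\beta D^2/2\le C$.

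At the current pair, set $g=G+\beta(v-u)$, $(v',c')=\mathrm{Atom}(g)$ and $\Gamma=\langle g,v-v'\rangle+c-c'$. The left side of (6) is at most $\Gamma+\eta$, and by convexity so is $E$. Stop if $\Gamma\le\Delta/2$.

Otherwise $E\le2\Gamma$. Move toward $(v',c')$ with step $\min\{1,\Gamma/C\}$, which lowers $\psi$ by at least $\frac12\min\{\Gamma,\Gamma^2/C\}$. For $t\le C$, there are therefore $O(C/t)$ steps with $E\in(t/2,t]$. There are also at most $8C/\Delta$ steps with $E\le\Delta$. Summing over the values $t=C,C/2,\dots$ above $\Delta$ proves the claim. ∎

### 2.3 Gradient Sliding and Related Results

Theorem 2 of [Cheung and Lou, 2015] gives $\sqrt{6LR^2/\epsilon}$ gradients and

$$36L\big(D_s+\delta_0\kappa(x^*)\big)/\epsilon+\sqrt{6LR^2/\epsilon}$$

LO calls. Here $\delta_0$ scales the LO errors, and $D_s$ is an assumed bound on the spread of the iterates, which plays the role of our $D^2$.

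Later work treats lazy oracles [Lan *et al.*, 2017], Hölder smoothness [Ouyang and Squires, 2021; Zhao, 2026] and adaptive steps [Takahashi, 2026]. Randomly perturbed LO calls are used for parallelization in [Dubois-Taine *et al.*, 2022]. To our knowledge, the best gradient bound for our problem in this line of work has remained $O(\epsilon^{-1/2})$.

The idea that a small domain can save first-order queries is not ours. The question was raised in [Guzmán, 2015]. Its nonsmooth case was resolved in [Bullins *et al.*, 2026], which lists Hölder-smooth extensions as open. The link between mean width and deep cuts comes from the use of Steiner points in convex body chasing [Bubeck *et al.*, 2020; Sellke, 2020]. Our contribution is to attain both counts in (2) at once, when the set is available only through (4).

## 3 The Proposed Algorithm

We first give a sliding scheme that accepts any rule for choosing proximal centers. We then construct a rule that exploits the Gaussian width using few LO calls.

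### 3.1 General Sliding with a Center Rule

**Algorithm Description:**

A *center rule* has a margin $\delta\in(0,D]$ and a length $N$. It proposes a point $u_0$. For $k=1,\dots,N$, it receives a unit vector $g_k$, called a cut, and proposes $u_k$. Cut $k$ is *valid* if

$$\langle g_k,x^*\rangle\ge b_k:=\langle g_k,u_{k-1}\rangle+\delta.$$

The rule is *sound* if the probability that all $N$ cuts are valid is at most $1/4$, however each cut is chosen from the past.

As in accelerated level methods [Lan, 2015], each gradient will yield either a decrease of an upper bound or a cut.

**Algorithm 1: Stage.** The input is $y\in Q$, a number $U\ge F(y)$, a positive target $\Delta\ge2\eta$, and a center rule.

1. Set $\beta=2\Delta/\delta^2$, $\gamma=\min\{1,\beta/L\}$ and $u=u_0$.
2. Repeat until $N$ cuts have been made:
   - Set $z=(1-\gamma)y+\gamma u$, $G=\nabla l(z)$ and $(v,c)=\mathrm{GCG}(G,u,\beta,\Delta)$.
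   - Set $V=l(z)+\langle G,v-z\rangle+c+\frac\beta2\|v-u\|^2$.
   - If $V\le U-\Delta$, *descend*: set $y\leftarrow(1-\gamma)y+\gamma v$ and $U\leftarrow U-\gamma\Delta$.
   - Otherwise, *cut*: give the rule $(v-u)/\|v-u\|$, or any unit vector if $v=u$, and replace $u$ by its next proposal.
3. Return the final pair $(y^+,U^+)$.

**Convergence Analysis:**

**Theorem 1.** *Run Algorithm 1 from $(y,U)$ with a sound rule.*

*a) The output satisfies $y^+\in Q$, $F(y^+)\le U^+$ and*

$$\mathbb E[U^+-F^*]\le3\Delta+\tfrac14(U-F^*).\tag{7}$$

*b) There are at most $N+(U-F^*)/(\gamma\Delta)$ FO calls. Apart from the calls made by the rule, there are $O(D^2/\delta^2)$ LO calls per FO call.*

*Proof.* In a descent, the new point $y'$ satisfies $y'-z=\gamma(v-u)$. Smoothness at $z$, convexity and $L\gamma\le\beta$ give

$$F(y')\le(1-\gamma)F(y)+\gamma V\le U-\gamma\Delta.$$

So $U\ge F(y)\ge F^*$ throughout. This bounds the number of descents, and b) follows from Lemma 1.

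Now consider a cut made while the current $U$ is at least $F^*+3\Delta$. Then $V>F^*+2\Delta$. Combining (6) at $x^*$ with $l(z)+\langle G,x^*-z\rangle+r(x^*)\le F^*$ gives

$$\Delta+\beta\langle v-u,x^*-v\rangle\ge V-\tfrac\beta2\|v-u\|^2-F^*.$$

Hence

$$\beta\langle v-u,x^*-u\rangle>\Delta+\tfrac\beta2\|v-u\|^2\ge\beta\delta\|v-u\|.$$

Thus $v\ne u$ and the cut is valid. Since $U$ never increases, the event $U^+\ge F^*+3\Delta$ forces all $N$ cuts to be valid. This event has probability at most $1/4$, which proves (7). ∎

**Discussion:**

The *perceptron rule* sets $u_0=x_0$ and $u_k=u_{k-1}+\delta g_k$. Each valid cut lowers $\|u_k-x^*\|^2$ by at least $\delta^2$. The rule is therefore sound with $N=\lfloor R^2/\delta^2\rfloor+1$, and it makes no LO calls. Balancing $N$ against $1/\gamma\approx L\delta^2/\Delta$ recovers the counts of GCG-GS.

To obtain (2), we need a rule of length about $w/\delta$ that spends about $D^2/\delta^2$ LO calls per cut. This is the cost of a single inner loop.

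### 3.2 Gaussian Centers for the Gauge Regularized Problem

Throughout this subsection, set

$$s=\frac{D^2}{w},\qquad\tau=\sqrt{2\ln\frac{8D}{\delta}},\qquad N=\Big\lceil\frac{240\,\tau w}{\delta}\Big\rceil,$$

$$j_0=\lceil\log_2N\rceil,\qquad J=\Big\lceil2\log_2\frac{8ND}{\delta}\Big\rceil,\qquad M=\Big\lceil\frac{6000\,JD^2}{N\delta^2}\Big\rceil.$$

Note that $s\le3D$, $\tau\ge2$ and $1\le j_0<J$.

**Perturbed Maximizers:**

Given the first $k$ cuts, define

$$\phi_k(\xi)=\max_{x\in Q}\Big\{s\langle\xi,x\rangle-\tfrac12\|x\|^2-s\sum_{i\le k}(b_i-\langle g_i,x\rangle)_+\Big\},\tag{8}$$

and let $p_k(\xi)$ be the unique maximizer. Holding the cuts fixed and averaging over an independent standard Gaussian $\xi$, put

$$\bar p_k=\mathbb E_\xi\,p_k(\xi),\qquad\pi_k=\mathbb E_\xi[\phi_{k-1}(\xi)-\phi_k(\xi)]\ge0.$$

For $k=0$ we use the conventions $p_{-1}=0$, $\bar p_{-1}=0$ and $\pi_0=D^2/2$. The mean $\bar p_k$ is a regularized version of a Steiner point. The quadratic term in (8) will make its increments cheap to estimate.

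**Lemma 2.** *a) $\mathbb E_\xi\|p_k(\xi)-p_{k-1}(\xi)\|^2\le2\pi_k$ for all $k\ge0$.*

*b) If cuts $1,\dots,k$ are valid, then $\sum_{i=1}^k\pi_i\le\frac32D^2$.*

*c) If cut $k$ is valid, then $b_k-\langle g_k,\bar p_{k-1}\rangle\le5\tau\pi_k/s+\delta/4$.*

*Proof.* a) The case $k=0$ is immediate. For $k\ge1$, the objective defining $\phi_{k-1}$ is $1$-strongly concave and dominates the one defining $\phi_k$. Evaluating it at $p_k$ gives $\phi_k\le\phi_{k-1}-\frac12\|p_k-p_{k-1}\|^2$.

b) We have $\mathbb E_\xi\phi_0\le sw=D^2$. Substituting $x^*$ in (8) gives $\mathbb E_\xi\phi_k\ge-D^2/2$.

c) Write $g=g_k$, $b=b_k$, $\theta=1/\tau$ and $f(\xi)=(b-\langle g,p_{k-1}(\xi)\rangle)_+$. Validity gives $b\le D$, so $f\le2D$. Since $t_+\ge\theta t$ for every real $t$,

$$\phi_k(\xi)\le\phi_{k-1}(\xi+\theta g)-s\theta b.$$

Using $p_{k-1}(\xi+\theta g)$ as a candidate in the definition of $\phi_{k-1}(\xi)$ gives

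$$\phi_{k-1}(\xi)\ge\phi_{k-1}(\xi+\theta g)-s\theta\langle g,p_{k-1}(\xi+\theta g)\rangle.$$

Together with $\phi_{k-1}\ge\phi_k$, these imply $\phi_{k-1}(\xi)-\phi_k(\xi)\ge s\theta f(\xi+\theta g)$. Change the Gaussian measure and restrict to the event $\langle g,\xi\rangle\ge-\tau$:

$$\frac{\tau\pi_k}{s}\ge\mathbb E_\xi\big[f(\xi)e^{\theta\langle g,\xi\rangle-\theta^2/2}\big]\ge e^{-3/2}\big(\mathbb E_\xi f-2De^{-\tau^2/2}\big).$$

Finally, $2De^{-\tau^2/2}=\delta/4$, $e^{3/2}<5$ and $\mathbb E_\xi f\ge b-\langle g,\bar p_{k-1}\rangle$. ∎

**Approximating One Maximizer:**

We need a solver for (8) whose cost is additive in the number of cuts and the inverse accuracy. We apply the center of gravity method to the dual problem. The cut multipliers get a uniform prior and the other variables get a Gaussian prior. A related margin argument for Bayes point classifiers appears in [Gilad-Bachrach *et al.*, 2004].

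We use Grünbaum's inequality in the following form [Lovász and Vempala, 2007]: under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.

**Lemma 3.** *Fix $\xi$ and $0\le k\le N$, and let $\zeta_j=2^{-j}D^2$. Starting from $q^{(0)}=0$, one can successively compute points with*

$$\|q^{(j)}-p_k(\xi)\|^2\le\zeta_j.$$

*Level $j$ takes $O((N+2^j)\ln(N+2^j))$ LO calls.*

*Proof.* Clipping each $b_i$ to $[-D,D]$ changes the objective of (8) by a constant on $Q$. So we may assume $|b_i|\le D$. Write $p=p_k(\xi)$ and $\phi=\phi_k(\xi)$. For $q\in\mathbb R^d$ and $\lambda\in[0,1]^k$, define

$$H(x;q,\lambda)=\langle s\xi-q,x\rangle+\tfrac12\|q\|^2+s\sum_{i\le k}\lambda_i(\langle g_i,x\rangle-b_i),\qquad\Psi(q,\lambda)=\max_{x\in Q}H(x;q,\lambda).$$

Substituting $x=p$ gives

$$\Psi(q,\lambda)\ge\phi+\tfrac12\|q-p\|^2.\tag{9}$$

Minimizing $H$ over $(q,\lambda)$ gives the objective of (8). By the minimax theorem and (9), $\Psi$ has minimum value $\phi$, attained at some $(p,\lambda^*)$.

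*The procedure.* The claim holds at level $0$ because $\|p\|\le D$. At level $j\ge1$, put $\zeta=\zeta_j$. Let $n$ be the least positive integer with

$$(1-1/e)^n<\tfrac12(4n)^{-512\cdot2^j}(96N2^j)^{-N}.\tag{10}$$

Then $n=O((N+2^j)\ln(N+2^j))$. Put $\omega=\zeta/(16D)$ and $\nu=\omega/\sqrt{2\ln(4n)}$. Let $\mu$ be the product of $\mathcal N(q^{(j-1)},\nu^2I)$ and the uniform law on $[0,1]^k$.

For $t=1,\dots,n$, let $(q_t,\lambda_t)$ be the mean of $\mu$ conditioned on the halfspaces retained so far. Since $H$ is affine in $x$, one LO call gives $a_t\in Q$ with

$$H_t:=H(a_t;q_t,\lambda_t)\ge\Psi(q_t,\lambda_t)-\zeta/4.$$

To obtain this accuracy from (4), multiply the query by $\max\{1,4\eta/\zeta\}$. Retain the halfspace $\{\ell_t\le0\}$, where

$$\ell_t(q,\lambda)=\langle q_t-a_t,q-q_t\rangle+s\sum_{i\le k}(\langle g_i,a_t\rangle-b_i)(\lambda_i-\lambda_{t,i}).$$

Return the point $q_t$ with the smallest $H_t$. By (9), it suffices to show that some $H_t$ is at most $\phi+\zeta/4$.

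*Correctness.* Suppose not, and put $\chi_t=\|q_t-p\|$. From

$$\phi\ge H(a_t;p,\lambda^*)=H_t+\ell_t(p,\lambda^*)+\chi_t^2/2$$

we get

$$\ell_t(p,\lambda^*)<-\zeta/4-\chi_t^2/2.\tag{11}$$

In particular, each $\ell_t$ is nonconstant. By Grünbaum's inequality, the intersection $S$ of the retained halfspaces has $\mu(S)\le(1-1/e)^n$.

Put $\alpha=(96N2^j)^{-1}$ and define

$$A=\{x:|\langle q_t-a_t,x\rangle|\le\omega\|q_t-a_t\|\text{ for all }t\le n\},\qquad B=(1-\alpha)\lambda^*+\alpha[0,1]^k.$$

We have $\|q_t-a_t\|\le\chi_t+2D$ and $s|\langle g_i,a_t\rangle-b_i|\le6D^2$. So for $x\in A$ and $\lambda\in B$,

$$\ell_t(p+x,\lambda)-\ell_t(p,\lambda^*)\le\omega(\chi_t+2D)+6D^2N\alpha\le\frac{\chi_t^2}2+\frac{\omega^2}2+\frac\zeta8+\frac\zeta{16}\le\frac{\chi_t^2}2+\frac\zeta4.$$

By (11), $S$ contains $(p+A)\times B$.

A union bound shows that $A$ has measure at least $1/2$ under $\mathcal N(0,\nu^2I)$. Translating a symmetric set by a vector $x$ multiplies this measure by at least $e^{-\|x\|^2/(2\nu^2)}$, as one sees by averaging the density ratio at opposite points. Since $\|q^{(j-1)}-p\|^2\le2\zeta$,

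$$\mu(S)\ge\tfrac12e^{-\zeta/\nu^2}\alpha^N=\tfrac12(4n)^{-512\cdot2^j}(96N2^j)^{-N}.$$

The two bounds on $\mu(S)$ contradict (10). ∎

**Estimating the Increments:**

Estimating each $\bar p_k$ from scratch would be too costly. We instead estimate $\bar p_k-\bar p_{k-1}$ using a common perturbation, as in recursive variance reduction [Nguyen *et al.*, 2017]. The solver bias is reduced by randomized multilevel estimation [Rhee and Glynn, 2015; Asi *et al.*, 2021].

**Algorithm 2: Sample$(k)$.**

1. Draw a fresh $\xi\sim\mathcal N(0,I)$. Independently draw $\iota\in\{j_0,\dots,J\}$, with $\Pr(\iota=j)=2^{j_0-j}$ for $j>j_0$ and the remaining mass on $j_0$.
2. Run Lemma 3 for $p_k(\xi)$ and $p_{k-1}(\xi)$ up to level $\iota$. Finish each level for both before starting the next. The point $p_{-1}=0$ needs no computation.
3. Let $X^{(j)}$ be the level $j$ approximation of $p_k(\xi)$ minus that of $p_{k-1}(\xi)$. Return
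$$Z=X^{(j_0)}+\mathbf 1\{\iota>j_0\}\,2^{\iota-j_0}\big(X^{(\iota)}-X^{(\iota-1)}\big).$$

**Lemma 4.** *Conditionally on the history before the call, Algorithm 2 makes $O(NJ^2)$ LO calls in expectation, and*

$$\|\mathbb EZ-(\bar p_k-\bar p_{k-1})\|\le\frac{\delta}{4N},\qquad\mathbb E\|Z\|^2\le6\pi_k+\frac{75JD^2}{N}.$$

*Proof.* The actual run is an initial segment of a run through all $J$ levels, and that full run is independent of $\iota$. The correction terms therefore telescope in expectation, so $\mathbb EZ=\mathbb EX^{(J)}$.

Let $X=p_k(\xi)-p_{k-1}(\xi)$. Lemma 3 gives $\|X^{(j)}-X\|\le2\sqrt{\zeta_j}$. The bias is thus at most $2\sqrt{\zeta_J}\le\delta/(4N)$.

We also have $\|X^{(j)}-X^{(j-1)}\|\le5\sqrt{\zeta_j}$. By Lemma 2a) and $\zeta_{j_0}\le D^2/N$,

$$\mathbb E\|Z\|^2\le3\,\mathbb E\|X\|^2+12\zeta_{j_0}+75\sum_{j=j_0+1}^J2^{j-j_0}\zeta_j\le6\pi_k+\frac{75JD^2}N.$$

Level $j$ costs $O((N+2^j)J)$ calls and is reached with probability at most $\min\{1,2^{j_0-j+1}\}$. Each of the $J$ levels therefore costs $O(NJ)$ in expectation. ∎

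**The Center Rule:**

Once cut $k$ is known, let $\bar Z_k$ be the average of $M$ successive calls to Sample$(k)$. Compute $\bar Z_0$ in the same way before the first cut. The *Gaussian rule* is

$$u_0=\bar Z_0,\qquad u_k=u_{k-1}+\bar Z_k+\tfrac\delta2g_k.\tag{12}$$

The accumulated sampling error in (12) can be much larger than $\delta$. The last term handles this: a cut that makes little progress in (8) must reduce that error.

**Lemma 5.** *The Gaussian rule is sound. Its expected number of LO calls is $O(J^3ND^2/\delta^2+J^2N^2)$.*

*Proof.* There are $(N+1)M$ samples, so the cost follows from Lemma 4.

Let $\mathbb E_k$ denote expectation conditional on the history just before the samples for $\bar Z_k$ are drawn. This history includes $g_k$. Subtract from each sample its conditional mean given the history before that sample, and let $\varepsilon_k$ be the average of these $M$ martingale differences. By Lemma 4,

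$$\mathbb E_k\varepsilon_k=0,\qquad\mathbb E_k\|\varepsilon_k\|^2\le\sigma_k^2:=\frac{6\pi_k+75JD^2/N}{M},$$

and $\|\bar Z_k-\varepsilon_k-(\bar p_k-\bar p_{k-1})\|\le\delta/(4N)$.

Define $e_0=\varepsilon_0$ and $e_k=e_{k-1}+\frac\delta2g_k+\varepsilon_k$. Summing (12) gives

$$\|u_{k-1}-\bar p_{k-1}-e_{k-1}\|\le\delta/4\qquad(1\le k\le N).$$

If cut $k$ is valid, this inequality, Lemma 2c) and the definition of $b_k$ imply

$$\langle g_k,e_{k-1}\rangle\le-\delta/2+5\tau\pi_k/s.$$

In that case,

$$\mathbb E_k\|e_k\|^2\le\|e_{k-1}\|^2-\frac{\delta^2}4+\frac{5\tau\delta\pi_k}s+\sigma_k^2.\tag{13}$$

Let $I_k$ indicate that the first $k$ cuts are valid, with $I_0=1$. It is determined before $\bar Z_k$ is sampled, and $I_k\le I_{k-1}$. Lemma 2b) gives $\sum_{k=1}^NI_k\pi_k\le\frac32D^2$. Hence

$$\sum_{k=0}^NI_k\sigma_k^2\le\frac{12D^2+150JD^2}{M}\le\frac{162JD^2}{M}.$$

Multiply (13) by $I_k$, take expectations and sum over $k$. Using $D^2/s=w$, we obtain

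$$\frac{N\delta^2}4\Pr(I_N=1)\le\frac{15}2\tau\delta w+\frac{162JD^2}M.$$

By the choices of $N$ and $M$, each term on the right is at most $N\delta^2/32$. Therefore $\Pr(I_N=1)\le1/4$. ∎

**Algorithm 3: GCG-GC.**

1. Let $T$ be the least integer with $2^T\epsilon/6\ge LR^2/4$, and put $\Delta_i=2^{T-i}\epsilon/6$.
2. Compute $(y,c)=\mathrm{GCG}(\nabla l(x_0),x_0,L,\Delta_0)$ and set
$$U=l(x_0)+\langle\nabla l(x_0),y-x_0\rangle+\tfrac L2\|y-x_0\|^2+c.$$
3. For $i=1,\dots,T$, set $\Delta=\Delta_i$, $\Lambda=\ln(LD^2/\Delta)$ and
$$K=\min\Big\{\sqrt{LR^2/\Delta},\ \Lambda^{7/3}(Lw^2/\Delta)^{1/3}\Big\},\qquad\delta=\sqrt{K\Delta/L}.$$
   Update $(y,U)$ by Algorithm 1 with a freshly started rule. Use the perceptron rule if the first term attains the minimum, and the Gaussian rule otherwise.
4. Return $y$.

**Convergence Analysis:**

**Theorem 2.** *Assume (3), and let the LO error satisfy $\eta\le\epsilon/12$.*

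*a) Algorithm 3 returns $y\in Q$ with $\mathbb E[F(y)-F^*]\le\epsilon$. Its expected number of FO calls is*

$$O\left(\min\left\{\sqrt{\frac{LR^2}\epsilon},\ \Big(\frac{Lw^2}\epsilon\Big)^{1/3}\ln^{7/3}\frac{6LD^2}\epsilon\right\}\right).$$

*b) Its expected total number of LO calls is $O(LD^2/\epsilon)$.*

*The constants are absolute, and $y$ is a nonnegative combination of LO answers.*

*Proof.* By (3), $T\ge1$ and $LR^2/4\le\Delta_0<LR^2/2$. Every $\Delta_i$ is at least $2\eta$. In each stage $LD^2/\Delta\ge LR^2/\Delta>4$ and $Lw^2/\Delta>4/9$, which give $K\ge1$. Also $\delta^2\le R\sqrt{\Delta/L}\le D^2$. Thus Theorem 1 applies.

*Accuracy.* Let $U_i$ be the value of $U$ after stage $i$, and let $U_0$ be its value after step 2. Smoothness, convexity and (6) give

$$F(y)\le U_0\le F^*+LR^2/2+\Delta_0\le F^*+3\Delta_0$$

after step 2. By (7) and induction, $\mathbb E[U_i-F^*]\le6\Delta_i$. At $i=T$ this bound equals $\epsilon$.

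*Cost of the rule.* In a perceptron stage, $R^2/\delta^2=K$. So $N=O(K)$, and the rule makes no LO calls.

In a Gaussian stage,

$$\frac w\delta=\frac{K}{\Lambda^{7/2}},\qquad\frac D\delta\le\sqrt{\frac{LD^2}\Delta},\qquad K\le\sqrt{\frac{LD^2}\Delta}.$$

Since $w/\delta\ge1/3$, the ceiling in the definition of $N$ affects only constants. It follows that $\tau=O(\sqrt\Lambda)$, $N=O(K/\Lambda^3)$ and $J=O(\Lambda)$. By Lemma 5, the expected cost of the rule is

$$O(KD^2/\delta^2+K^2)=O(LD^2/\Delta).$$

*Total cost.* In either kind of stage, $1/\gamma=\max\{1,K/2\}\le K$, and the incoming value satisfies $\mathbb E[U-F^*]\le12\Delta$. By Theorem 1b), the stage makes $O(K)$ FO calls and $O(KD^2/\delta^2)=O(LD^2/\Delta)$ further LO calls in expectation.

Step 2 makes one FO call and $O(LD^2/\Delta_0)$ LO calls. Since $\Lambda\le\ln(6LD^2/\epsilon)$, summing the geometric series over the stages proves both bounds. ∎

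**Discussion:**

Up to logarithms, Theorem 2 improves on the gradient count of GCG-GS whenever $\epsilon<LR^6/w^4$. Standard Gaussian estimates give the following values of $w$.

| Gauge | Valid choice of $w$ |
|---|---|
| $\ell_1$ norm on $\mathbb R^d$ | $\rho\sqrt{2\ln(2d)}$ |
| Finite atomic set $\mathcal A$ containing $0$ | $D\sqrt{2\ln\lvert\mathcal A\rvert}$ |
| Group lasso with $m$ disjoint groups of size $b$ | $\rho(\sqrt b+\sqrt{2\ln m})$ |
| Trace norm on $n\times n$ matrices | $2\rho\sqrt n$ |

The known radius $\rho$ replaces the assumption that the iterates stay bounded. In other respects the method asks for more than GCG-GS:

- It is randomized, uses values of $l$, and needs the bound $w$.
- Lemma 3 rescales its queries. Those calls obey the same additive tolerance (4), but they demand higher relative accuracy.
- The means in Lemma 3 need no oracle calls but are expensive to compute. Random walks [Bertsimas and Vempala, 2004] are the natural way to approximate them. We do not analyze that implementation.

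## 4 Lower Bounds

For methods whose output lies in the span of the LO answers, the LO count in Theorem 2 is optimal by the usual simplex example [Jaggi, 2013; Lan, 2013]. Let $Q$ be the convex hull of $0$ and $D$ times the coordinate vectors of $\mathbb R^n$, and let $l(x)=\frac L2\|x-\frac Dn\mathbf 1\|^2$. A point spanned by at most $n/2$ vertices has error at least $LD^2/(4n)$. The width of this set is only $O(D\sqrt{\ln n})$.

We now turn to the gradient count. The hard losses follow the smoothed chain constructions of [Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2020]. We choose the hidden directions so that the width stays small.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Assume (3), and let $n$ be a positive integer with $n\le c_0\sqrt{LR^2/\epsilon}$. Consider methods with expected error at most $\epsilon$ on every instance, in every dimension, that obeys the bounds $L,D,w,R$ and has $h=0$ and an exact LO.*

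*a) Suppose also that*

$$n\le c_0\Big(\frac{Lw^2}{\epsilon\ln(6LD^2/\epsilon)}\Big)^{1/3}.$$

*Then every such randomized method makes at least $n/2$ FO calls in expectation on some instance, even if $Q$ is given explicitly.*

*b) Suppose $w\ge D\sqrt{2\ln(P+2)}$. Then every such deterministic method that accesses $Q$ only through at most $P$ LO calls makes at least $n$ FO calls on some instance.*

*Proof.* Let $B=12n^{3/2}$ and $m=64nB^2$. Split $\mathbb R^{nm}$ into $n$ blocks of size $m$. Independently for each $i$, let $e_i$ be a uniformly random coordinate vector of block $i$. Put $t_i=6(2n-i)$ and

$$f_j(x)=\max\Big\{0,\ 2\|x\|-2B,\ \max_{i\le j}\big(t_i-\langle e_i,x\rangle\big)\Big\},\qquad\tilde f_j(x)=\min_y\Big\{f_j(y)+\tfrac12\|x-y\|^2\Big\}.$$

The function $f_j$ is convex and $2$-Lipschitz. Hence $\tilde f_j$ is convex, $1$-smooth and nonnegative, with $f_j-2\le\tilde f_j\le f_j$. Its value and gradient at $x$ are determined by $f_j$ on the ball of radius $2$ about $x$. Moreover, $\tilde f_n$ vanishes at $\sum_it_ie_i$, a point of norm at most $B$.

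Call $x$ *$j$-blind* if $\|x\|\ge4B$, or if $|\langle e_i,x\rangle|\le1$ for all $i\ge j$. Consider the ball of radius $2$ about such a point. In the first case, the norm term dominates every affine piece on this ball. In the second case, piece $j$ exceeds each later piece there by at least $6-2-2\sqrt2>0$. So $\tilde f_n$ and $\tilde f_j$ have the same value and gradient at $x$. In both cases, $\tilde f_n(x)\ge6n-3\ge3n$.

Run a method with its $j$th FO query answered by $\tilde f_j$, and count its output as one more query. Query $j$ is then independent of $e_j,\dots,e_n$. A point of norm below $4B$ has at most $16B^2$ coordinates exceeding $1$ in absolute value. Thus query $j$ fails to be $j$-blind with probability at most $16B^2/m=1/(4n)$.

With probability at least $3/4$, none of the first $n$ queries fails. By induction, this run then agrees with the true run on $\tilde f_n$ through those queries. On this event, a method that makes fewer than $n$ FO calls outputs a point of value at least $3n$.

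Now set $a=\sqrt{2\epsilon/(nL)}$, $l(x)=La^2\tilde f_n(x/a)$ and $x_0=0$. The loss $l$ is $L$-smooth, and the error above becomes $6\epsilon$. The minimizer $x^*=a\sum_it_ie_i$ has norm at most $aB=12n\sqrt{2\epsilon/L}$, which is at most $R$ for small $c_0$.

a) Let $Q$ consist of the points whose blocks each have $\ell_1$ norm at most $12na$. This norm ball contains $x^*$, does not depend on the $e_i$, and has radius $aB\le D$. Its width is at most

$$12n^2a\sqrt{2\ln(2m)}=24\sqrt{n^3\epsilon\ln(2m)/L}.$$

Since $\ln(2m)=O(\ln(6LD^2/\epsilon))$, this is at most $w$ for small $c_0$.

Suppose the expected number of FO calls is below $n/2$ on every instance. By Markov's inequality, the method makes fewer than $n$ calls with probability above $1/2$. Its error is then at least $6\epsilon$ with probability above $1/4$, which contradicts its guarantee.

b) Suppose the method always makes fewer than $n$ FO calls. Run it with an exact LO for the Euclidean ball of radius $D$, and force it to output $0$ if it tries to exceed either budget. By the argument above, some choice of the $e_i$ gives error at least $6\epsilon$.

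For that choice, let $Q$ be the convex hull of $0$, $x^*$ and the LO answers received. These answers are also exact for $Q$. As the hull of at most $P+2$ points of norm at most $D$, the set $Q$ has width at most $D\sqrt{2\ln(P+2)}\le w$. The run is therefore a run on an admissible instance. So no output was forced, and the method has error at least $6\epsilon$ on that instance. ∎

Part a) matches Theorem 2a) up to a factor $O(\ln^{8/3}(6LD^2/\epsilon))$. Part b) shows that deterministic methods with polynomially many LO calls need the square-root rate, even when the width exceeds the radius only by a logarithmic factor.

## 5 Conclusion

Gauge regularized smooth convex problems can be solved with $\tilde O((Lw^2/\epsilon)^{1/3})$ gradients while keeping the $O(LD^2/\epsilon)$ inexact LO calls of conditional gradient. The gradient count is optimal up to logarithms, and randomization is necessary to reach it. It remains open whether the logarithms can be removed, and whether the center of gravity computations can be replaced by steps as cheap as those of GCG.
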